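# REAL, COMPLEX AND VECTOR VALUED $n$-PARAMETER FAMILIES ON COMPACT SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $n\ge 2$, and let $S$ be a compact Hausdorff space with at least $n$ points. A set $F$ of continuous functions from $S$ into $\mathbb R^d$ is an *$n$-parameter family* if, whenever values are prescribed at $n$ distinct points of $S$, exactly one member of $F$ takes these values. Real families on an interval are the setting in which Motzkin [12] and Tornheim [14] developed nonlinear Chebyshev approximation.

Linear families exist on very few spaces. In the real case $S$ must be homeomorphic to a subset of the circle, by the theorem of Mairhuber [9] and Curtis [3]; see also [11]. In the complex case $S$ must embed in the 2-sphere if it is a polyhedron (Schoenberg and Yang [13]) or, more generally, locally connected (Henderson and Ummel [8]).

Curtis [3, §6] raised the problem of describing the compact Hausdorff spaces which carry a real $n$-parameter family, linear or not. He obtained Mairhuber's conclusion under a local determinant condition. Dunham [5] studied the question for subsets of Euclidean space. Braess [2] extended Mairhuber's theorem to varisolvent families, whose definition includes continuous dependence on the prescribed values. Here nothing is assumed beyond the definition of an $n$-parameter family, and the answer turns out to depend on $d$.

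In §3 it is shown that *every compact metric space with at least $n$ points carries a complex valued $n$-parameter family*. Thus, once linearity is dropped, unique interpolation at $n$ arbitrary points is possible on a cube of any dimension, and nothing remains of the planarity theorems. For $d\ge3$, a compact Hausdorff space carries an $n$-parameter family if and only if it is first countable.

The remaining sections treat Curtis's problem, $d=1$. Call the closure of the union of the nondegenerate components of $S$ the *core* of $S$, and consider the condition

> (C) $S$ is first countable, and either its core is homeomorphic to a subset of the real line, or $S$ is a circle and $n$ is odd.

In §4 we prove that (C) is necessary. In §5 we prove that it is sufficient when the core is a $G_\delta$, and that under the continuum hypothesis it is sufficient for all $S$. In §6 we show that this hypothesis cannot be removed: *for each $n$, the statement that* (C) *characterizes the compact Hausdorff spaces carrying a real $n$-parameter family is equivalent to the continuum hypothesis.* In fact the existence of such a family on one classical space, the Alexandroff double of an interval, is already equivalent to it.

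No criterion is obtained for nonmetrizable spaces when $d=2$. Nor is one obtained for $d=1$ when the continuum hypothesis fails and the core is not a $G_\delta$. The constructions use the axiom of choice, and we do not claim that the interpolants depend continuously on the data or that best approximations exist.

The transfinite selections in §3 follow the pattern of Mazurkiewicz's two-point set [10]. The ordering in §5 is in the spirit of Davies [4]. The counting in §6 is modelled on Erdős's solution of Wetzel's problem [7].

**2. Preliminary remarks.** A *datum* consists of $n$ distinct points of $S$, called its *nodes*, together with a value in $\mathbb R^d$ at each. Thus $F$ is an $n$-parameter family if and only if every datum is interpolated by some member and distinct members agree at no more than $n-1$ points. We write $\mathfrak c$ for the cardinality of $\mathbb R$ and $\|\cdot\|$ for the supremum norm.

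We use the following standard facts about compact Hausdorff spaces [6].

- A point is a $G_\delta$ if and only if it has a countable neighborhood base. It is then the zero set of a continuous function.
- A point which is a component has a base of open and closed neighborhoods.
- A point of a nondegenerate continuum lies in nondegenerate subcontinua inside each of its neighborhoods.

We also use Arhangel'skii's theorem [1] that a first countable compact Hausdorff space has at most $\mathfrak c$ points. On such a space there are exactly $\mathfrak c$ data.

LEMMA 1. *If $S$ carries an $n$-parameter family with values in $\mathbb R^d$, then $S$ is first countable.*

*Proof.* Given $x\in S$, choose distinct members $f,g$ with $f(x)=g(x)$. This is possible since $n\ge2$. The zero set of $f-g$ is a finite $G_\delta$ containing $x$, so $\{x\}$ is a $G_\delta$.

**3. Complex and vector valued families.** We begin with $d\geq 3$, where the ranges of the functions can be kept almost disjoint.

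THEOREM 1. *Let $d\ge3$. Then $S$ carries an $n$-parameter family with values in $\mathbb R^d$ if and only if $S$ is first countable.*

*Proof.* Necessity is Lemma 1. For sufficiency, well-order the data in type $\mathfrak c$ and treat them in turn. Every function chosen will have its range in a union of $n$ straight lines. If the current datum $(x_i,y_i)_{i\le n}$ is interpolated by a function already chosen, do nothing.

Otherwise choose continuous $\beta_i:S\to[0,1]$ with disjoint supports and with $\beta_i^{-1}(1)=\{x_i\}$. Fewer than $\mathfrak c$ lines $L$ have been used so far, and the affine hull of $L\cup\{y_i\}$ has dimension at most $2<d$. A proper affine subspace meets the curve $(t,t^2,\dots,t^d)$ in a finite set, so some point $a$ lies in none of these hulls. Add to the family the function
$$f=a+\sum_{i=1}^n\beta_i\,(y_i-a).$$

If $x$ is not a node, then $f(x)=(1-\beta)a+\beta y_i$ for some $i$ and some $\beta<1$. This point lies on none of the earlier lines. Hence $f$ can agree with an earlier function $g$ only at the nodes $x_i$. It does not agree with $g$ at all of them, since $g$ does not interpolate the datum. The functions chosen therefore form an $n$-parameter family.

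In the plane the ranges must cross, and the functions have to be made to pass through a crossing at different points of $S$. We say that two functions are *apart* if they agree at no point of $S$.

LEMMA 2. *Let $S$ be a compact metric space and $D$ a finite set of continuous complex functions on $S$ which are pairwise apart. Let $p\in D$ and $\varepsilon,\eta,R>0$. There is a finite set $B$ of continuous functions, pairwise apart and apart from every member of $D$, with the following property. For every $x\in S$ and every $w\in\mathbb C$ with $|w|\le R$, some $c\in B$ satisfies*
$$|c(x)-p(x)-w|<\varepsilon,\qquad \|c-p\|<|w|+\varepsilon,\tag{1}$$
$$|c(z)-p(z)|<\eta\quad\text{whenever }\operatorname{dist}(z,x)\ge\varepsilon .\tag{2}$$

*Proof.* Choose $\mu>0$ such that $|g-p|\ge\mu$ on $S$ for all $g\in D\setminus\{p\}$.

Fix $(x,w)$. Choose $v\neq0$ with $|v-w|<\varepsilon/2$ so that the segment $[0,v]$ contains none of the nonzero numbers $g(x)-p(x)$, $g\in D\setminus\{p\}$. There is an open ball $U$ about $x$, of radius less than $\varepsilon/2$, such that the segment contains none of the numbers $g(z)-p(z)$ with $z\in U$, $g\in D\setminus\{p\}$. Let $\rho:S\to(0,1]$ be continuous, with $\rho(x)=1$, and equal outside $U$ to a constant $\rho_0$ with $\rho_0|v|<\min(\eta,\mu)$. Put
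$$c=p+\rho v .$$
This function is apart from $p$ because $\rho>0$. It is apart from the other members of $D$ by the choice of $U$ and $\rho_0$.

For all $(x',w')$ in a neighborhood of $(x,w)$ we have
$$\operatorname{dist}(x,x')<\varepsilon/2,\qquad|\rho(x')v-w'|<\varepsilon/2,\qquad |v|<|w'|+\varepsilon/2 .$$
Finitely many such neighborhoods cover $S\times\{|w|\le R\}$. Let $c_j=p+\rho_jv_j$ be the corresponding functions.

Now change each $v_j$ by less than $\varepsilon/2$, so that the new vectors are nonzero and no two are parallel. If the changes are small enough, the $c_j$ remain apart from the members of $D$, by compactness, and the inequalities $\rho_0|v|<\eta$ persist. Since every $\rho_j$ is positive, the $c_j$ are now pairwise apart. The three inequalities displayed above give (1) and (2).

LEMMA 3. *Let $S$ be a compact metric space. To each complex datum $\delta$ one can assign a set $\mathcal B_\delta$ of cardinality $\mathfrak c$, and to each $\beta\in\bigcup_\delta\mathcal B_\delta$ a continuous function $f_\beta:S\to\mathbb C$, so that:*

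(a) *$f_\beta$ interpolates $\delta$ whenever $\beta\in\mathcal B_\delta$;*

(b) *if $\beta\in\mathcal B_\delta$, $\beta'\in\mathcal B_{\delta'}$ and $\beta\ne\beta'$, then $f_\beta$ and $f_{\beta'}$ agree only at points which are nodes of $\delta$ or of $\delta'$.*

*Proof.* We construct finite sets $\{0\}=D_0\subset D_1\subset\cdots$ of functions which are pairwise apart. Put $\eta_0=1$. At stage $s\ge1$ choose $p_s\in D_{s-1}$, and choose $0<\eta_s\le\eta_{s-1}/2$ so that
$$|g(z)-g'(z)|>4\eta_s\qquad(z\in S;\ g,g'\in D_{s-1},\ g\ne g').\tag{3}$$
Apply Lemma 2 to $D_{s-1}$ and $p_s$ with $\varepsilon=2^{-s}$, $\eta=\eta_s$, $R=s$. Call the resulting set $B_s$, put $D_s=D_{s-1}\cup B_s$, and call $p_s$ the *parent* of each member of $B_s$.

We arrange that every function constructed equals $p_s$ for infinitely many $s$. To do so, number the functions in order of construction and let $p_s$ be the $k_s$-th, where $k_s\le s$ and every positive integer occurs infinitely often among the $k_s$. A *branch* is a sequence $c_0=0,c_1,c_2,\dots$ in which each term is the parent of the next.

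Let $\delta=(x_i,y_i)_{i\le n}$. We form a branch by correcting the values at the nodes in cyclic order. At step $t\ge1$ let $i\equiv t\pmod n$ and $w_t=y_i-c_{t-1}(x_i)$. Choose a stage $s_t$ with $p_{s_t}=c_{t-1}$, so large that $s_t\ge|w_t|$ and $2^{-s_t}$ is less than the distance between any two nodes. Let $c_t\in B_{s_t}$ satisfy (1) and (2) for $(x_i,w_t)$. The stages $s_t$ increase strictly, so $s_t\ge t$.

Let $\mathcal B_\delta$ be the set of branches obtainable in this way. At each step there are infinitely many choices of $s_t$, and they give different functions $c_t$. Hence $\mathcal B_\delta$ has cardinality $\mathfrak c$.

By (1), $|c_t(x_i)-y_i|<2^{-t}$. The next $n-1$ steps concern other nodes. By (2) and the inequality $\eta_s\le2^{-s}$, together they change the value at $x_i$ by less than $2^{-t}$. Therefore $|w_{t+n}|<2^{1-t}$. Since $\|c_t-c_{t-1}\|<|w_t|+2^{-t}$, the branch $\beta=(c_t)$ converges uniformly, and its limit $f_\beta$ interpolates $\delta$. This proves (a).

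For (b), let $x$ be a node of neither datum. For an integer $k$ let $c$ and $c'$ be the last terms of $\beta$ and $\beta'$ which belong to $D_k$. A function has only one parent, so $c\ne c'$ when $k$ is large. Take $k$ so large that, in addition, $x$ is at distance at least $2^{-k}$ from all nodes of $\delta$ and $\delta'$. The later terms of either branch come from distinct stages $s>k$. Hence (2) gives
$$|f_\beta(x)-c(x)|\le\sum_{s>k}\eta_s\le2\eta_{k+1},$$
and similarly $|f_{\beta'}(x)-c'(x)|\le 2\eta_{k+1}$. By (3), $|c(x)-c'(x)|>4\eta_{k+1}$. Thus $f_\beta(x)\ne f_{\beta'}(x)$.

THEOREM 2. *Every compact metric space with at least $n$ points carries a complex valued $n$-parameter family.*

*Proof.* Well-order the data in type $\mathfrak c$. If the current datum $\delta$ is interpolated by a function already chosen, do nothing. Otherwise we choose a function $f_\beta$ with $\beta\in\mathcal B_\delta$, as follows.

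Let $g$ be an earlier function, chosen for the datum $\delta'$, and let $x$ be a node of $\delta'$ which is not a node of $\delta$. By Lemma 3(b), at most one $\beta\in\mathcal B_\delta$ satisfies $f_\beta(x)=g(x)$. There are fewer than $\mathfrak c$ pairs $(g,x)$, so some $\beta\in\mathcal B_\delta$ satisfies none of these equations. Add $f_\beta$ to the family.

No earlier function $g$ interpolates $\delta$, so the branch of $g$ differs from $\beta$. By Lemma 3(b) and the choice of $\beta$, the functions $f_\beta$ and $g$ agree only at nodes of $\delta$, and they do not agree at all $n$ of them. This completes the proof.

COROLLARY. *Every separable metric space with at least $n$ points, and in particular $\mathbb R^m$ for every $m\ge1$, carries a complex valued $n$-parameter family.*

*Proof.* Embed the space in the Hilbert cube and restrict the family given by Theorem 2.

**4. A necessary condition for real families.** From now on $d=1$, and $T$ denotes the core of $S$. In this section $F$ is an $n$-parameter family on $S$. If $W\subset S$ has $n-1$ points, a *pencil over $W$* is the set of members of $F$ which take prescribed values on $W$. Evaluation at any point outside $W$ maps a pencil bijectively onto $\mathbb R$.

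LEMMA 4. *Let $\Pi$ be a pencil over $W$ and let $y,z\in T\setminus W$. As $f$ runs over $\Pi$, the value $f(z)$ is a strictly monotone function of $f(y)$.*

*Proof.* Suppose first that $y\neq z$ and that both points lie in nondegenerate components. Choose disjoint nondegenerate continua $I\ni y$ and $J\ni z$ which miss $W$, and points $y'\in I\setminus\{y\}$, $z'\in J\setminus\{z\}$. Fix $w\in W$. Let $G$ consist of the members of $F$ which take the values prescribed for $\Pi$ on $W\setminus\{w\}$. Then $G$ is a 2-parameter family on $Y=S\setminus(W\setminus\{w\})$. Identify $G$ with the plane by means of $(u,v)=(f(y),f(y'))$.

For $x\in Y\setminus I$, call the level sets of $f\mapsto f(x)$ the *$x$-curves*. An $x$-curve meets each horizontal and each vertical line exactly once. The difference of two of its members has no zero on $I$, and so has constant sign there. Consequently every $x$-curve is the graph of an increasing bijection of $\mathbb R$, which is necessarily continuous.

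Let $p(f)$ be the height at $u=0$ of the $z$-curve through $f$. The sets $\{p>t\}$ and $\{p<t\}$ are the open regions above and below a $z$-curve, so $p$ is continuous. Moreover $f(z)=\varphi(p(f))$ for some bijection $\varphi$ of $\mathbb R$. We assert that $\varphi$ is monotone.

Let $s<t$, and take $f$ with $p(f)=s$. The curve $p=t$ passes above $f$, so it contains a point $g$ with $u(g)<u(f)$ and $v(g)>v(f)$. The same inequalities hold for $\tilde f,\tilde g$ near $f,g$ in the plane. Then $\tilde g-\tilde f$ has a zero on $I$, and hence none on $J$. Therefore
$$\operatorname{sgn}\,[\varphi(p(\tilde g))-\varphi(p(\tilde f))]=\operatorname{sgn}\,[\tilde g(z')-\tilde f(z')].$$
Let $\tilde f$ and $\tilde g$ move along the $z'$-curves through $f$ and $g$. The right side is then constant. On a $z'$-curve the function $p$ is continuous and one-to-one, so $p(\tilde f)$ and $p(\tilde g)$ fill out neighborhoods of $s$ and $t$. Thus $\operatorname{sgn}[\varphi(t)-\varphi(s)]$ is locally constant on the connected set $\{s<t\}$, which proves the assertion.

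It follows that $\varphi$ is continuous, so $f(z)$ is a continuous function of $(u,v)$. Now $\Pi$ is a $w$-curve. Along it $f(z)$ is a continuous one-to-one function of $u=f(y)$, and hence is strictly monotone.

For the general case take three distinct members of $\Pi$. At each point of $S\setminus W$ one of them lies strictly between the other two, and which one it is depends on the point in a locally constant way. By what has been proved, it is the same one at all points outside $W$ which lie in nondegenerate components. These points are dense in $T\setminus W$. Hence for all $y,z\in T\setminus W$ the bijection $f(y)\mapsto f(z)$ preserves betweenness, and so is strictly monotone.

LEMMA 5. *For every set $W\subset S$ of $n-1$ points there is a continuous one-to-one map $\theta_W:T\setminus W\to\mathbb R$.*

*Proof.* We may assume that there is a point $b\in T\setminus W$. Fix $f_0\in F$ and $w\in W$. Let $g_t$ be the member of $F$ which agrees with $f_0$ on $W\setminus\{w\}$ and satisfies $g_t(w)=f_0(w)+1$ and $g_t(b)=t$.

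For $x\in T\setminus W$ the map $t\mapsto g_t(x)-f_0(x)$ is a monotone bijection of $\mathbb R$, by Lemma 4. Let $\theta_W(x)$ be its zero. The map has opposite signs at $t=\theta_W(x)\pm\varepsilon$, and these signs persist at points near $x$. Hence $\theta_W$ is continuous. If $\theta_W$ took the value $t$ at two points, the distinct functions $g_t$ and $f_0$ would agree at $n$ points.

THEOREM 3. *If $S$ carries a real $n$-parameter family, then $S$ satisfies* (C).

*Proof.* By Lemma 1, $S$ is first countable. We may assume $T\ne\emptyset$. Choose a nondegenerate continuum $K\subset T$ which misses some set $W$ of $n-1$ points. Then $\theta_W$ maps $K$ homeomorphically onto an interval. Thus $K$ is an arc. With its end points removed it is open in $T$, being the inverse image of an open interval.

Let $V$ be the open middle third of $K$, with end points $\alpha,\beta$. Applying Lemma 5 to $n-1$ points of $V$, we may regard the compact set $T\setminus V$ as a subset of $\mathbb R$. Near $\alpha$ this set is an arc ending at $\alpha$, so it has a gap on one side of $\alpha$. The same holds at $\beta$. Cutting the line in these gaps divides $T\setminus V$ into at most three relatively open and closed pieces. Each of $\alpha,\beta$ is an extreme point of its piece.

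If $\alpha$ and $\beta$ lie in different pieces, we join these pieces end to end by $V$ and obtain an embedding of $T$ in $\mathbb R$. If they lie in the same piece, they are its two ends, and the union of that piece with $V$ embeds in a circle. If the image is a proper subset of the circle, $T$ again embeds in $\mathbb R$.

There remains the case in which $S$ contains a circle $\Gamma$. By [3, Corollary to Theorem 2], a circle carries no real $k$-parameter family with $k$ even. Restricting $F$ to $\Gamma$, we see that $n$ is odd. If there were a point $z\in S\setminus\Gamma$, the members of $F$ vanishing at $z$ would form an $(n-1)$-parameter family on $\Gamma$, which is impossible. Hence $S=\Gamma$.

**5. The construction of real families.** Let $S$ be first countable and put $Z=S\setminus T$. Each point of $Z$ has a base of neighborhoods which are open and closed in $S$. We shall start with polynomials in a discontinuous coordinate on $S$, and then permute their values separately at each point of $Z$ so as to make them all continuous.

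LEMMA 6. *Let $D\subset Z$ be finite, and let $h$ be a continuous real function on $T\cup D$. Let $\mathcal G\subset C(S)$, and suppose that each $g\in\mathcal G$ agrees with $h$ at only finitely many points of $T$. Assume that either*

(a) *$\mathcal G$ is countable, or*

(b) *$T$ is a $G_\delta$ and $\bigcup_{g\in\mathcal G}g(Z)$ has cardinality less than $\mathfrak c$.*

*Then $h$ has an extension $f\in C(S)$ with $f(z)\ne g(z)$ for all $z\in Z\setminus D$ and $g\in\mathcal G$. In case* (b) *we may also require $f(Z)$ to be countable.*

*Proof.* (a) The continuous extensions of $h$ form a nonempty complete metric space $X$. Given $g\in\mathcal G$, write the complement of the finite set $D\cup\{x\in T:g(x)=h(x)\}$ as a union of compact sets $K_1,K_2,\dots$. The set
$$X_{g,j}=\{f\in X: f(x)\ne g(x)\text{ for all }x\in K_j\}$$
is open in $X$.

It is also dense. For let $f\in X$ and $\varepsilon>0$. The zeros of $f-g$ in $K_j$ form a compact subset of $Z\setminus D$. They therefore lie in an open and closed set $V\subset Z\setminus D$ on which $|f-g|<\varepsilon$. Replacing $f$ by $g+\varepsilon$ on $V$ gives a member of $X_{g,j}$ within $2\varepsilon$ of $f$. By Baire's theorem some $f$ belongs to all the $X_{g,j}$.

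(b) The set $T\cup D$ is a closed $G_\delta$. Hence $Z\setminus D$ is a disjoint union of countably many open and closed subsets $V_j$ of $S$. Let $\tilde h\in C(S)$ extend $h$. On $V_j$ choose a locally constant function within $1/j$ of $\tilde h$ whose finitely many values lie outside $\bigcup_g g(Z)$. This is possible because the complement of that set is dense in $\mathbb R$.

Let $f$ equal these functions on the $V_j$ and equal $h$ elsewhere. Then $f-\tilde h$ is the sum of a uniformly convergent series of continuous functions, and $f$ has the required properties.

Let $E$ be a transcendence basis of $\mathbb R$ over $\mathbb Q$. It has cardinality $\mathfrak c$, and after adding a rational number to each element we may assume $E\subset(2,3)$. Let $\mathcal P$ be the set of real polynomials of degree less than $n$.

LEMMA 7. *There is a well-ordering $\prec$ of $\mathcal P$ in which every $P$ has fewer than $\mathfrak c$ predecessors and the set*
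$$\Delta(P)=\{t\in E: P(t)=Q(t)\text{ for some }Q\prec P\}$$
*is finite. If $P$ is a constant $e\in E$, then $\Delta(P)\subset\{e\}$.*

*Proof.* Let $\sigma(P)$ be the smallest subset of $E$ such that the coefficients of $P$ are algebraic over $\mathbb Q(\sigma(P))$. This set is finite, and only countably many $P$ have a given $\sigma(P)$.

Well-order $E$ in type $\mathfrak c$. Well-order its finite subsets by putting $A$ before $A'$ when the largest element of their symmetric difference lies in $A'$. This ordering extends inclusion. Order the polynomials first by $\sigma(P)$, and then by any well-ordering within each countable class. Each polynomial then has fewer than $\mathfrak c$ predecessors.

Let $t\in\Delta(P)\setminus\sigma(P)$, with $P(t)=Q(t)$ and $Q\prec P$. As a root of $P-Q$, the number $t$ is algebraic over $\mathbb Q(\sigma(P)\cup\sigma(Q))$. Hence $t\in\sigma(Q)$, and so $\sigma(Q)\neq\sigma(P)$. Since $Q\prec P$, there must be an $e\in\sigma(P)\setminus\sigma(Q)$. Both $t$ and $P(t)=Q(t)$ are then algebraic over $\mathbb Q(E\setminus\{e\})$.

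For a given $e\in\sigma(P)$ this can happen for at most $n-1$ values of $t$. Otherwise Lagrange's formula would make all coefficients of $P$ algebraic over that field. Thus $\Delta(P)$ is finite. If $P$ is the constant $e$, it cannot happen for any $t$.

THEOREM 4. *Let $S$ satisfy* (C). *If the core of $S$ is a $G_\delta$, or if the continuum hypothesis holds, then $S$ carries a real $n$-parameter family.*

*Proof.* On a circle, with $n$ odd, take the trigonometric polynomials of degree at most $(n-1)/2$. In the remaining case split $E$ into sets $E_1,E_2$ of cardinality $\mathfrak c$. Choose $s:S\to\mathbb R$ which embeds $T$ homeomorphically in $[0,1]$ and maps $Z$ one-to-one into $E_1$. Choose also a one-to-one map $e:Z\times\mathbb R\to E_2$.

By recursion along $\prec$ we construct functions $f_P\in C(S)$, with $f_P=P\circ s$ on $T$, such that for all $P,Q$ and all $x\in S$
$$f_P(x)=f_Q(x)\iff P(s(x))=Q(s(x)).\tag{4}$$
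If $T$ is a $G_\delta$ we also keep each $f_P(Z)$ countable.

Suppose $f_Q$ has been defined for $Q\prec P$. Let $D$ be the finite set of $z\in Z$ with $s(z)\in\Delta(P)$. At such a point put $h(z)=f_Q(z)$, where $Q\prec P$ and $Q(s(z))=P(s(z))$. By (4) this value does not depend on the choice of $Q$.

We make one further prescription when $P$ is a constant $e(z,y)$. In that case $s(z)\notin\Delta(P)$, by Lemma 7. If $y$ is not among the values $f_Q(z)$, $Q\prec P$, we add $z$ to $D$ and put $h(z)=y$.

Finally put $h=P\circ s$ on $T$. Each earlier $f_Q$ agrees with $h$ at no more than $n-1$ points of $T$. Let $f_P$ be the extension given by Lemma 6 for $\mathcal G=\{f_Q:Q\prec P\}$. Case (b) applies if $T$ is a $G_\delta$, and case (a) applies under the continuum hypothesis.

We check (4) for $Q\prec P$. On $T$ it is immediate. At points with $s(z)\in\Delta(P)$ it follows from the inductive hypothesis. At all other points of $Z$ both sides are false. This completes the recursion.

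By (4), for each $x\in S$ there is a one-to-one map $\varphi_x:\mathbb R\to\mathbb R$ with
$$f_P(x)=\varphi_x\big(P(s(x))\big)\qquad(P\in\mathcal P).$$
For $x\in T$ it is the identity. For $z\in Z$ it is onto, because the value $y$ is taken at $z$ no later than the stage $P=e(z,y)$. The equations $f_P(x_i)=y_i$, $i=1,\dots,n$, are therefore equivalent to $P(s(x_i))=\varphi_{x_i}^{-1}(y_i)$. Since $s$ is one-to-one, these have exactly one solution $P\in\mathcal P$.

Theorems 3 and 4 settle the two extreme cases without the continuum hypothesis.

COROLLARY. *A connected $S$ carries a real $n$-parameter family if and only if it is an arc, or it is a circle and $n$ is odd. A totally disconnected $S$ carries one if and only if it is first countable.*

For example, the double arrow space carries real $n$-parameter families for every $n$, although it is not metrizable. The local hypothesis in [3, Theorem 8] therefore cannot be omitted.

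**6. The role of the continuum hypothesis.** The Alexandroff double $A$ of $[0,1]$ consists of the points $x\in[0,1]$ together with an isolated point $x'$ for each of them. The basic neighborhoods of $x$ are the sets $U\cup\{u':u\in U,\ u\ne x\}$, where $U$ is a neighborhood of $x$ in $[0,1]$. This space is compact, Hausdorff and first countable, and its core is $[0,1]$. Thus $A$ satisfies (C).

If $f\in C(A)$ and $\varepsilon>0$, then $|f(x')-f(x)|>\varepsilon$ for only finitely many $x$. Indeed, $f$ would be discontinuous at an accumulation point of such $x$. Hence the set
$$J(f)=\{x\in[0,1]:f(x')\ne f(x)\}$$
is countable.

THEOREM 5. *For each fixed $n\ge2$ the following are equivalent.*

(i) *The continuum hypothesis holds.*

(ii) *A compact Hausdorff space with at least $n$ points carries a real $n$-parameter family if and only if it satisfies* (C).

(iii) *The space $A$ carries a real $n$-parameter family.*

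*Proof.* Theorems 3 and 4 show that (i) implies (ii), and (ii) clearly implies (iii). Suppose then that $F$ is an $n$-parameter family on $A$ and that $\mathfrak c>\aleph_1$. Fix $n-2$ points of $[0,\frac12)$, and let $G$ consist of the members of $F$ which vanish at them. Two distinct members of $G$ agree at no more than one other point of $A$.

Choose a set $H\subset G$ of $\aleph_1$ functions $f$ with $f(\frac12)=0$ and $f(1)>0$. The set $M=\bigcup_{f\in H}J(f)$ has at most $\aleph_1$ points. There are $\mathfrak c$ functions $g\in G$ with $g(\frac12)=1$ and $g(1)<0$. For each $f\in H$ and each $x\in M\cap(\frac12,1)$, at most one of them satisfies $g(x)=f(x)$. We may therefore fix such a $g$ which satisfies none of these equations.

For every $f\in H$ the difference $g-f$ changes sign on $[\frac12,1]$. It thus has a zero $x_f\in(\frac12,1)$, and $x_f\notin M$. The points $x_f$ are distinct, because any two members of $H$ already agree at $\frac12$. Since $H$ is uncountable, there is an $f\in H$ with $x_f\notin J(g)$. For this $f$,
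$$g(x_f')=g(x_f)=f(x_f)=f(x_f').$$
The distinct members $f,g$ of $G$ therefore agree at both $x_f$ and $x_f'$. This contradiction shows that (iii) implies (i).

COROLLARY. *If ZFC is consistent, then for each $n\ge2$ the existence of a real $n$-parameter family on $A$ can be neither proved nor refuted in ZFC.*

*Proof.* By the theorems of Gödel and Cohen, this is true of the continuum hypothesis.
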